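# $\mathcal I$-Characteristic Additive Kernels: Independence Needs Half the Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel on a product space is characteristic if its maximum mean discrepancy separates all distributions. It is $\mathcal I$-characteristic if it separates each dependent distribution from the product of its marginals. For tensor product kernels the two properties almost coincide. We ask how much cheaper the second is in general, measuring the cost of a kernel by the number of continuous real-valued features whose one-dimensional laws it compares. For components of total dimension $D$, classical results show that $2D+1$ features always suffice for a characteristic kernel and are sometimes necessary. We prove that the corresponding number for independence is exactly $D+1$. On cubes, we also find the exact number of generic features needed for conditional independence and for the other notions of characteristic property. Sums of tensor product kernels achieve none of these savings in the worst case.

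## 1. Introduction

A bounded measurable kernel $k$ on a space $\mathcal X$ represents a probability measure $\mathbb P$ by its mean embedding $\mu_k(\mathbb P)=\int k(\cdot,x)\,d\mathbb P(x)$ in the reproducing kernel Hilbert space $\mathcal H_k$. The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012). The kernel is *characteristic* when MMD is a metric (Sriperumbudur et al., 2010).

Independence testing asks less of a kernel. On $\mathcal X=\times_{m=1}^M\mathcal X_m$, one only compares $\mathbb P$ with the product $\otimes_m\mathbb P_m$ of its own marginals. For $k=\otimes_m k_m$, this gives the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005). Szabó and Sriperumbudur (2018) named the required property *$\mathcal I$-characteristic* and introduced two further weakenings, *$\otimes$-characteristic* and *$\otimes_0$-characteristic*.

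For tensor product kernels they found little room between these notions. Each one forces all factors to be characteristic, and they coincide for continuous translation-invariant factors on Euclidean spaces. Guella (2024) studies larger families of product and radial kernels. There, detecting dependence is equivalent to separating distributions with equal marginals.

This leaves a basic question: is detecting every dependence substantially cheaper than detecting every difference? We count the one-dimensional views of the data that a kernel takes. Given continuous *features* $T_1,\dots,T_r:\mathcal X\to\mathbb R$ and the Gaussian kernel $\kappa$ on $\mathbb R$, the *additive kernel*
$$k_T(x,x')=\sum_{j=1}^r\kappa\big(T_j(x),T_j(x')\big)\tag{1}$$
compares the law of each feature separately.

For the characteristic property, the answer follows from classical work. All linear features together determine a distribution (Cramér and Wold, 1936), but finitely many do not (Rényi, 1952). If the $\mathcal X_m$ are compact metric spaces whose dimensions add up to $D$, the superposition theorem of Kolmogorov (1957) and Ostrand (1965) provides $2D+1$ nonlinear features that do. Fewer cannot suffice in general, because some such products do not embed in $\mathbb R^{2D}$ (Skopenkov, 2003). To our knowledge, no bound below $2D+1$ was known for independence.

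Our **goal** is to find the right number. The results are as follows.

1. $D+1$ generic features always characterize joint independence, and they control the total variation distance between $\mathbb P$ and $\otimes_m\mathbb P_m$. On some spaces, no $D$ features characterize independence.
2. Each notion of characteristic property has its own sharp threshold for generic features (Table 1). For conditional independence, each dimension of the conditioning variable costs half a feature.
3. For sums of tensor products of one-feature kernels, every notion costs $2D+1$ terms in the worst case.

| Property of $k_T$ | Threshold $\tau$ |
|---|---|
| characteristic | $2D$ |
| $\otimes$-characteristic | $D+\max_m d_m$ |
| $\mathcal I$-characteristic | $D$ |
| $\mathcal C$-characteristic ($X_1\perp X_2\mid X_3$) | $d_1+d_2+d_3/2$ |
| $\otimes_0$-characteristic | $D/2^{M-2}$ |

*Table 1: Summary of results for $\mathcal X_m=[0,1]^{d_m}$ and $D=\sum_m d_m$. A generic list of $r$ features has the property if and only if $r>\tau$ (Theorem 6). The first row is classical.*

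Section 2 fixes notation and Section 3 formulates the problem. Section 4 states the results and compares them with earlier work. The proofs are in Section 5, apart from one topological lemma in Appendix A.

## 2. Definitions and Notation

We write $[n]=\{1,\dots,n\}$ and $\chi_A$ for the indicator of $A$. Throughout, $M\ge2$, and $\mathcal X_m$ is a nonempty compact metric space with metric $\rho_m$ and covering dimension at most $d_m$, where $d_m\ge1$. This means that $\mathcal X_m$ has arbitrarily fine finite open covers in which no point lies in more than $d_m+1$ sets (Engelking, 1978).

We put $D=\sum_m d_m$ and give $\mathcal X=\times_m\mathcal X_m$ the maximum metric. Its projections are $\pi_m$. A *box* is a set $B=\times_m B_m$ with Borel sides $B_m$. The complete graph on five vertices, viewed as a one-dimensional space, is $K_5$.

$\mathcal M_b(\mathcal X)$ is the space of finite signed Borel measures, with norm $\|\mathbb F\|=|\mathbb F|(\mathcal X)$. The image of $\mathbb F$ under a map $\phi$ is $\phi_*\mathbb F$, and $\mathbb F_m=(\pi_m)_*\mathbb F$ is its $m$th marginal. The Dirac measure at $x$ is $\delta_x$.

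The space $C(\mathcal X,\mathbb R^r)$ carries the uniform norm. A statement holds for *generic* $T=(T_1,\dots,T_r)$ if it holds on a countable intersection of dense open sets. Such a set is dense by Baire's theorem. All homology and cohomology has coefficients in $\mathbb Z_2$.

## 3. Problem Formulation

The following definition is that of Szabó and Sriperumbudur (2018), applied to arbitrary kernels and with one class added.

**Definition 1.** Let $\mathcal F\subseteq\mathcal M_b(\mathcal X)$. A kernel $k$ is *$\mathcal F$-ispd* (integrally strictly positive definite) if $\mu_k(\mathbb F)\ne0$ for all nonzero $\mathbb F\in\mathcal F$. It is called

- *characteristic* for $\mathcal F=\{\mathbb F:\mathbb F(\mathcal X)=0\}$;
- *$\otimes$-characteristic* for $\mathcal F=\{\otimes_m\mathbb G_m:\prod_m\mathbb G_m(\mathcal X_m)=0\}$;
- *$\otimes_0$-characteristic* for $\mathcal F=\{\otimes_m\mathbb G_m:\mathbb G_m(\mathcal X_m)=0\text{ for all }m\}$;
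- *$\mathcal I$-characteristic* for $\mathcal F=\mathcal I:=\{\mathbb P-\otimes_m\mathbb P_m\}$;
- *$\mathcal C$-characteristic* for $M=3$ and $\mathcal F=\mathcal C:=\{\mathbb P-\mathbb P^c\}$.

Here $\mathbb G_m\in\mathcal M_b(\mathcal X_m)$, and $\mathbb P$ ranges over probability measures. The law $\mathbb P^c$ has the same $(1,3)$- and $(2,3)$-marginals as $\mathbb P$, and makes the first two components conditionally independent given the third.

**Remark 2.**

(i) We have $\|\mu_{k_T}(\mathbb F)\|^2=\sum_j\|\mu_\kappa((T_j)_*\mathbb F)\|^2$, and $\mu_\kappa$ is injective on $\mathcal M_b(\mathbb R)$. So $k_T$ fails to be $\mathcal F$-ispd exactly when there is a *witness*: a nonzero $\mathbb F\in\mathcal F$ with $(T_j)_*\mathbb F=0$ for all $j$. Any $c_0$-universal kernel could replace $\kappa$.

(ii) Continuity of the features makes $k_T$ continuous, so that its MMD is weakly continuous in the distributions. Without it, one Borel injection $\mathcal X\to\mathbb R$ would suffice for everything.

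(iii) A finitely supported $\mathbb F$ with zero marginals has a positive multiple in $\mathcal I$. Indeed, let $\mathbb Q_m$ be uniform on $\pi_m(\operatorname{supp}\mathbb F)$. For small $t>0$, the measure $\otimes_m\mathbb Q_m+t\mathbb F$ is a probability measure with marginals $\mathbb Q_m$.

(iv) In particular, $\mathcal I$ contains nonzero product measures: two copies of the same fair coin give $\frac14(\delta_0-\delta_1)^{\otimes2}$. This corrects Remark 2(vi) of Szabó and Sriperumbudur (2018), on which their theorems do not depend.

For each notion, the problem is to determine the values of $r$ for which $T\in C(\mathcal X,\mathbb R^r)$ can be chosen without a witness.

## 4. Main Results

We begin with a version of Rényi's example, which shows that the features must be nonlinear.

**Example 1.** Let $\mathcal X=[0,1]^2$ and let $T_1,\dots,T_r$ be linear. Choose short nonzero vectors $v_j$ with $T_j(v_j)=0$, and let $v_{r+1},v_{r+2}$ be short vectors along the two axes. The convolution $(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_{r+2}})$ is nonzero, since its Fourier transform is. Its marginals and its images under the $T_j$ vanish. After a translation into $\mathcal X$, Remark 2(iii) makes it a witness. Hence $k_T$ is not $\mathcal I$-characteristic.

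All our positive results come from one inequality. For $\mathbb F\in\mathcal M_b(\mathcal X)$, let $\theta_m(\mathbb F)$ be the least $\theta\in[0,1]$ such that
$$|\mathbb F(B)|\le\theta\,|\mathbb F|\big(\pi_m^{-1}(B_m)\big)\quad\text{for every box }B.\tag{2}$$

**Theorem 3.** *For every $r$, a generic $T\in C(\mathcal X,\mathbb R^r)$ satisfies*
$$\sum_{j=1}^r\|(T_j)_*\mathbb F\|\ \ge\ \Big(r-2\sum_{m=1}^M d_m\,\theta_m(\mathbb F)\Big)\|\mathbb F\|\qquad\text{for all }\mathbb F\in\mathcal M_b(\mathcal X).$$

The trivial bound $\theta_m\le1$ gives the constant $r-2D$. This is the dual form of the superposition theorem (see Sternfeld, 1986), whose proof by Baire category is due to Hedberg (1971) and Kahane (1975). The factors $\theta_m$ are new. Zero marginals force $\theta_m\le\frac12$, which leads to our main result.

**Theorem 4.**

*(i) For generic $T\in C(\mathcal X,\mathbb R^r)$ and every probability measure $\mathbb P$,*
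$$\sum_{j=1}^r\big\|(T_j)_*\mathbb P-(T_j)_*(\otimes_m\mathbb P_m)\big\|\ \ge\ (r-D)\,\big\|\mathbb P-\otimes_m\mathbb P_m\big\|.\tag{3}$$
*In particular, $k_T$ is $\mathcal I$-characteristic for generic $T$ when $r=D+1$.*

*(ii) If $\mathcal X_m=K_5^{d_m}$ for all $m$ and $r\le D$, then no $k_T$ is $\mathcal I$-characteristic.*

*(iii) If $\mathcal X_m=[0,1]^{d_m}$ for all $m$ and $r\le D-1$, then no $k_T$ is $\mathcal I$-characteristic.*

Thus, for all $M$ and $d_1,\dots,d_M$, the least number of features that suffices on all spaces of these dimensions is $D+1$.

**Remark 5.**

(i) Compactness is not needed for existence. A separable metric space embeds in a compact metric space of the same dimension (Engelking, 1978). The embedding preserves marginals and total variation norms, so (3) holds for the restricted features.

(ii) In particular, there are bounded continuous functions $T_1,\dots,T_{M+1}$ on $\mathbb R^M$ with the following property. Let $X$ be any random vector, and let $X'$ have independent coordinates with the same marginals. Then
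$$X_1,\dots,X_M\text{ are independent}\iff T_j(X)\overset{d}{=}T_j(X')\ \text{ for all }j\in[M+1].$$

(iii) The features are merely continuous and come from a category argument. The theorem concerns identifiability and does not by itself give a practical test.

The next result separates the notions of Definition 1.

**Theorem 6.** *Fix a property in Table 1, with threshold $\tau$.*

*(i) If $r>\tau$, then $k_T$ has the property for generic $T\in C(\mathcal X,\mathbb R^r)$.*

*(ii) If $r\le\tau$ and $\mathcal X_m=[0,1]^{d_m}$ for all $m$, then $k_T$ fails to have it for all $T$ in a dense open set. For these $T$, so does every kernel of the form $k'(T(x),T(x'))$.*

For example, on cubes a generic kernel with $D+1$ features detects every dependence, although it confuses two Dirac measures. The number of features can also be less than $D$. Eight features characterize conditional independence of two real variables given ten others. One feature gives a $\otimes_0$-characteristic kernel for five or more real variables. Applying part (ii) to the first $D$ features shows that the constant $r-D$ in (3) is attained for generic $T$ on cubes.

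One case remains undecided. On cubes, the lists of exactly $D$ features that characterize independence form a nowhere dense set, and we do not know whether this set is empty.

We now return to tensor products. For $\psi_{j,m}\in C(\mathcal X_m,\mathbb R)$, let
$$k_\psi(x,x')=\sum_{j=1}^r\prod_{m=1}^M\kappa\big(\psi_{j,m}(x_m),\psi_{j,m}(x'_m)\big).$$
This kernel adds up $r$ squared HSIC values, each computed from one feature per component. Each term sees the joint law of $M$ real numbers, whereas a term of (1) sees only one. Nevertheless, more terms are needed.

**Theorem 7.** *For $r=2D+1$, some $k_\psi$ is characteristic. If $\mathcal X_m=K_5^{d_m}$ for all $m$ and $r\le2D$, then no $k_\psi$ has any of the properties in Table 1. The same failure holds for $k_T$ with features of the form $T_j(x)=\sum_m\psi_{j,m}(x_m)$.*

The features of Kolmogorov and Ostrand have exactly this additive form, so their construction cannot give Theorem 4. Conversely, Theorem 3 yields a new superposition theorem.

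**Corollary 8.** *For generic $T\in C(\mathcal X,\mathbb R^{D+1})$, every continuous $f:\mathcal X\to\mathbb R$ can be written as*
$$f(x)=\sum_{m=1}^M g_m(x_m)+\sum_{j=1}^{D+1}h_j\big(T_j(x)\big)$$
*with continuous $g_m$ and $h_j$.*

**Remark 9.** On $[0,1]^M$ this representation has $2M+1$ terms, the least possible number by Sternfeld (1985), and $M$ of its inner functions are the coordinates. The closest earlier result we know is that of Sternfeld (1983). There, specially constructed maps with one-dimensional range each replace two real inner functions. In Corollary 8, the maps $\pi_m$ are prescribed.

## 5. Proofs

### 5.1 Proof of Theorem 3

As in the classical argument, each feature will separate the small cells of a family that covers $\mathcal X$ except for thin walls. The new point is to cut the walls into small pieces and stagger them. A slice $\{x_m=\text{const}\}$ then meets at most $d_m$ pieces of the walls in direction $m$, and (2) bounds the mass of each piece.

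We need a standard general position fact.

**Lemma 10.** *Let $\mathcal Y$ be a compact metric space of dimension at most $d$, let $v_1,\dots,v_n\in C(\mathcal Y,\mathbb R)$, and let $\epsilon>0$. There are continuous $u_i$ with $\|u_i-v_i\|_\infty<\epsilon$, and $\eta>0$, such that each $y$ satisfies $|u_i(y)|<\eta$ for at most $d$ indices $i$.*

*Proof.* Assume $n>d$, since otherwise there is nothing to prove. Take a finite open cover $(V_a)$ of multiplicity at most $d+1$, such that each $v_i$ oscillates by less than $\epsilon/2$ on each $V_a$. Let $(p_a)$ be a subordinate partition of unity, and pick $y_a\in V_a$. Choose $c_{ai}$ within $\epsilon/2$ of $v_i(y_a)$ so that all square submatrices of $(c_{ai})$ are nonsingular. Put $u_i=\sum_a c_{ai}p_a$.

At any $y$, the number $q$ of nonzero $p_a(y)$ satisfies $1\le q\le d+1$. If $d+1$ of the $u_i(y)$ vanished, a $q\times q$ submatrix would be singular. So the $(d+1)$th smallest of the numbers $|u_i(y)|$ is a positive continuous function of $y$. Let $\eta$ be its minimum. ∎

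**Step 1: wall systems.** A *wall system of mesh $\epsilon$* consists of the following sets, all of diameter at most $\epsilon$:

- for each $j\in[r]$, a finite family $\mathcal K_j$ of pairwise disjoint compact *cells*;
- for each $m\in[M]$, a finite list $\mathcal W_m$ of boxes, called *walls*.

With $G_j=\mathcal X\setminus\bigcup\mathcal K_j$ and $W_m$ the $m$th side of $W$, we require
$$\sum_j\chi_{G_j}\le\sum_m\sum_{W\in\mathcal W_m}\chi_W,\qquad\quad\sum_{W\in\mathcal W_m}\chi_{W_m}\le d_m\quad(m\in[M]).\tag{4}$$

We construct one of mesh $6\epsilon$. Let $c^1,\dots,c^n$ be an $\epsilon$-net of $\mathcal X$. For each $m$, apply Lemma 10 to the $rn$ functions $\rho_m(\cdot,c^i_m)-2\epsilon$ indexed by $(j,i)\in[r]\times[n]$, with accuracy $\epsilon/2$. This gives functions $u_{m,j,i}$ and a common $\eta<\epsilon/2$. Define the open boxes
$$R_{j,i}=\{x:u_{m,j,i}(x_m)<\eta\text{ for all }m\},\qquad W^{m,j,i}=R_{j,i}\cap\{x:|u_{m,j,i}(x_m)|<\eta\}.$$
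For each $j$, the $R_{j,i}$ cover $\mathcal X$ and have diameter at most $6\epsilon$. Let $\mathcal W_m=(W^{m,j,i})_{j,i}$ and $G_j=\bigcup_{m,i}W^{m,j,i}$. Then (4) holds.

On the compact set $\mathcal X\setminus G_j$, membership in $R_{j,i}$ is equivalent to $u_{m,j,i}(x_m)\le-\eta$ for all $m$. So $R_{j,i}$ is relatively open and closed there. The nonempty sets among
$$R_{j,i}\setminus\Big(G_j\cup\bigcup_{i'<i}R_{j,i'}\Big),\qquad i\in[n],$$
are therefore compact and partition $\mathcal X\setminus G_j$. They form $\mathcal K_j$.

**Step 2: the generic set.** Let $O_n$ be the set of $T$ for which there is a wall system of mesh $1/n$ such that, for each $j$, the sets $T_j(K)$ with $K\in\mathcal K_j$ are pairwise disjoint. This set is open because the cells are compact.

To see that it is dense, fix $T$ and $\gamma>0$. Take a wall system of mesh at most $1/n$, so fine that each $T_j$ oscillates by less than $\gamma/2$ on each cell. For the cells $K\in\mathcal K_j$, choose distinct constants $t_K$ with $|t_K-T_j|\le\gamma$ on $K$. By Tietze's theorem, the function equal to $t_K-T_j$ on each $K$ extends continuously to $\mathcal X$ with the same bound. Adding these extensions to the $T_j$ gives an element of $O_n$.

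**Step 3: the inequality.** Let $T\in\bigcap_nO_n$, $\mathbb F\in\mathcal M_b(\mathcal X)$ and $\gamma>0$. Write $s=d\mathbb F/d|\mathbb F|\in\{\pm1\}$. Choose a continuous $f$ with $|f|\le1$ and $\int|s-f|\,d|\mathbb F|\le\gamma$. The measure $\nu=(|s-f|+\gamma)\,|\mathbb F|$ has mass at most $\gamma(1+\|\mathbb F\|)$.

Take $n$ so large that $f$ oscillates by at most $\gamma$ on sets of diameter at most $1/n$. Take a wall system certifying $T\in O_n$. If $E$ is a cell or a wall and $x\in E$, then
$$|\mathbb F|(E)-|\mathbb F(E)|\le|\mathbb F|(E)-f(x)\,\mathbb F(E)=\int_E|s-f(x)|\,d|\mathbb F|\le\nu(E).\tag{5}$$
By (2), (4) and (5),
$$\sum_j|\mathbb F|(G_j)\le\sum_m\sum_{W\in\mathcal W_m}\big(\theta_m(\mathbb F)|\mathbb F|+\nu\big)\big(\pi_m^{-1}(W_m)\big)\le\sum_m d_m\theta_m(\mathbb F)\,\|\mathbb F\|+D\|\nu\|.\tag{6}$$
Split $\mathbb F$ into its restrictions to $\bigcup\mathcal K_j$ and to $G_j$. The cells have disjoint images under $T_j$, so (5) gives
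$$\|(T_j)_*\mathbb F\|\ge\sum_{K\in\mathcal K_j}|\mathbb F(K)|-|\mathbb F|(G_j)\ge\|\mathbb F\|-2|\mathbb F|(G_j)-\|\nu\|.$$
Sum over $j$, apply (6), and let $\gamma\to0$. ∎

### 5.2 Proof of Theorem 4

**Part (i).** If $\mathbb F_m=0$, then every box $B$ satisfies
$$\mathbb F(B)=\int\chi_{B_m}(x_m)\Big(\prod_{l\ne m}\chi_{B_l}(x_l)-\tfrac12\Big)\,d\mathbb F(x).$$
Consequently,
$$\mathbb F_m=0\ \Longrightarrow\ \theta_m(\mathbb F)\le\tfrac12.\tag{7}$$
Apply Theorem 3 to $\mathbb F=\mathbb P-\otimes_m\mathbb P_m$.

**Part (ii).** For a space $\mathcal Y$, let $\widetilde{\mathcal Y}=\{(y,y')\in\mathcal Y^2:y\ne y'\}$, with $\mathbb Z_2$ acting by exchange. Let $w\in H^1(\widetilde{\mathcal Y}/\mathbb Z_2)$ be the class of this double cover. The next lemma is a cohomological form of the theorem of Skopenkov (2003). The idea of using products of triangles that meet in one vertex is his.

**Lemma 11.** *If $\mathcal Y=K_5^n$ with $n\ge1$, then $w^{2n}\ne0$. In particular, no continuous map $\mathcal Y\to\mathbb R^{2n}$ is injective.*

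*Proof.* Label the vertices $0,\dots,4$. Let $e_i$ be the edge $0i$, and let $C_{ij}$ be the triangle $0ij$ regarded as a $1$-cycle. Consider the cellular $2$-cycle
$$\xi=C_{12}\times C_{34}+C_{13}\times C_{24}+C_{14}\times C_{23}$$
in $K_5\times K_5$. Its cells that meet the diagonal add up to
$$(e_1+e_2)\times(e_3+e_4)+(e_1+e_3)\times(e_2+e_4)+(e_1+e_4)\times(e_2+e_3)=\sum_{\substack{i,j\in\{2,3,4\}\\ i\ne j}}e_i\times e_j=:\beta.$$
These six squares, in the cyclic order $23,24,34,32,42,43$, form a disc $B$ centered at $(0,0)$. The exchange acts on $B$ as a half-turn, and $B$ meets the diagonal only at its center.

Hence the boundary $S$ of the ball $B^n\subset(K_5\times K_5)^n=\mathcal Y^2$ is a $(2n-1)$-sphere in $\widetilde{\mathcal Y}$ with the antipodal action. Every cell of the chain $\xi^{\times n}+\beta^{\times n}$ has a factor disjoint from the diagonal. So this chain lies in $\widetilde{\mathcal Y}$. Its boundary is $S$, and therefore $S$ is null-homologous in $\widetilde{\mathcal Y}$.

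Suppose $w^{2n}=0$. By the Gysin sequence of the double cover, $w^{2n-1}$ is the transfer of some $u\in H^{2n-1}(\widetilde{\mathcal Y})$. Since $u|_S=0$, the class $w^{2n-1}$ vanishes on $S/\mathbb Z_2=\mathbb{RP}^{2n-1}$, which is false.

Finally, an injection $\phi:\mathcal Y\to\mathbb R^{2n}$ would give an equivariant map $\widetilde{\mathcal Y}\to S^{2n-1}$ by normalizing $\phi(y)-\phi(y')$. This would force $w^{2n}=0$. ∎

We may assume $r=D$, by adding features. Write $\mathcal X=\mathcal Y\times\mathcal Z$, where one factor is $\mathcal X_1$ and the other is $\times_{m\ge2}\mathcal X_m$. Name them so that $\mathcal Y=K_5^p$ and $\mathcal Z=K_5^q$ with $p\le q$. Then $p+q=D$.

On $\widetilde{\mathcal Y}\times\widetilde{\mathcal Z}$, with points $(y^0,y^1,z^0,z^1)$, put $t^j_{il}=T_j(y^i,z^l)$ and
$$f_j=t^j_{00}-t^j_{10}-t^j_{01}+t^j_{11},\qquad g_j=\begin{cases}t^j_{00}-t^j_{10}+t^j_{01}-t^j_{11},&j\le2p,\\ t^j_{00}+t^j_{10}-t^j_{01}-t^j_{11},&j>2p.\end{cases}$$
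Each $f_j$ is odd under both exchanges. For $j\le 2p$, the function $g_j$ is odd under the first exchange and even under the second. For $j>2p$, the roles are reversed.

These $2D$ functions thus form a section of a sum of line bundles over $\widetilde{\mathcal Y}/\mathbb Z_2\times\widetilde{\mathcal Z}/\mathbb Z_2$. If $a$ and $b$ are the classes of the two double covers, its top Stiefel–Whitney class is
$$a^{2p}\,b^{q-p}\,(a+b)^{p+q}.$$
The Künneth component of bidegree $(2p,2q)$ is $a^{2p}b^{2q}$, which is nonzero by Lemma 11. So the section has a zero.

At that zero, each $j$ satisfies either $t^j_{00}=t^j_{10}$ and $t^j_{01}=t^j_{11}$, or $t^j_{00}=t^j_{01}$ and $t^j_{10}=t^j_{11}$. Hence every $T_j$ annihilates the nonzero measure $(\delta_{y^0}-\delta_{y^1})\otimes(\delta_{z^0}-\delta_{z^1})$. Its marginals vanish, so Remark 2(iii) gives a witness.

**Part (iii).** We use the cohomological dimension $\dim_2K$ of a compact metric space $K$. It is the supremum of the $n$ such that the compactly supported Čech group $H^n_c(U)$ is nonzero for some open $U\subseteq K$. We need three standard facts.

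- **(D1)** $\dim_2\le\dim$, with equality for cubes (Dranishnikov, 2001, Example 1.3).
- **(D2)** If $K$ is a countable union of compact sets $K_i$, then $\dim_2K=\sup_i\dim_2K_i$ (Dranishnikov, 2001, Theorem 1.5).
- **(D3)** A continuous map $\Phi:K\to K'$ of compact metric spaces satisfies $\dim_2K\le\dim_2K'+\sup_y\dim_2\Phi^{-1}(y)$. This follows from the Leray spectral sequence (Bredon, 1997, Chapters II and IV).

The following lemma is proved in Appendix A.

**Lemma 12.** *Let $K$ be a compact metric space with $\dim_2K=n<\infty$, and let $\Phi:K\to\mathbb R^N$ be continuous, where $1\le N<n$. Then $\dim_2\{(z,z')\in K^2:\Phi(z)=\Phi(z')\}\ge2n-N$.*

Let $L$ be a linear space of finitely supported measures on $\mathcal X$ with zero marginals. For a feature $\phi$, put $L_\phi=\{\mathbb F\in L:\phi_*\mathbb F=0\}$.

Given signs $\sigma\in\{\pm1\}^N$ and $z\in\mathcal X^N$, write $\mathbb F(z)=\sum_i\sigma_i\delta_{z_i}$ and $\Phi(z)=(\phi(z_i))_{i\in[N]}$. Call $z$ *reduced* if entries of opposite sign are distinct. A *family for $L$* of size $N\ge1$ consists of signs $\sigma$ and a nonempty compact set $K\subseteq\mathcal X^N$ of reduced tuples, such that $\mathbb F(z)-\mathbb F(z')\in L$ for all $z,z'\in K$. Its *density* is $(\dim_2K)/N$.

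**Step 1.** *If $L$ has a family of density at least $\lambda>1$, then $L_\phi$ has one of density at least $\lambda-\frac12$.*

Among the families for $L$ of density at least $\lambda$, take one, $K$, of minimal size $N$. Put $n=\dim_2K$. By Lemma 12, the set $E=\{(z,z')\in K^2:\Phi(z)=\Phi(z')\}$ has $\dim_2E\ge2n-N$. On $E$ we have $\mathbb F(z)-\mathbb F(z')\in L_\phi$.

Partition $E$ according to which of the $2N$ entries are equal. Each of the finitely many parts is $\sigma$-compact. By (D2), one of them contains a compact set $E'$ with $\dim_2E'\ge2n-N$.

Give $(z,z')$ the signs $(\sigma,-\sigma)$. Delete a maximal collection of disjoint pairs of equal entries with opposite signs, using the same positions throughout $E'$. Since $z$ and $z'$ are reduced, each pair has one entry from each. Let $s$ be the number of pairs. If $s=N$, then $z$ determines $z'$, and so $2n-N\le n$. This contradicts $n>N$. Thus $s<N$, and deletion maps $E'$ onto a family $K'$ for $L_\phi$ of size $2(N-s)$.

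A fiber of the deletion map is homeomorphic to the set of deleted $s$-tuples of entries of $z$. The other entries of $z$ are fixed on the fiber. So for $s\ge1$, this set is a family for $L$ of size $s<N$. By minimality, every fiber has $\dim_2$ at most $\lambda s$. Now (D3) gives
$$\dim_2K'\ge(2\lambda-1)N-\lambda s\ge(2\lambda-1)(N-s),$$
as required.

**Step 2.** *If $L$ has a family $K$ of density at least $1$, then $L_\phi\ne\{0\}$.*

Suppose $L_\phi=\{0\}$. Then $\Phi(z)=\Phi(z')$ implies $\mathbb F(z)=\mathbb F(z')$, so $z'$ is a permutation of $z$. The fibers of $\Phi$ are thus finite. By (D1) and (D3), the set $\Phi(K)\subseteq\mathbb R^N$ has covering dimension $N$, and so it has an interior point (Engelking, 1978).

Hence $\Phi(K)$ contains a product $J$ of $N$ pairwise disjoint open intervals. Each $t\in J$ has distinct coordinates, and therefore a unique preimage $z(t)$. Take $t,u\in J$ differing in every coordinate, and obtain $t',u'$ by exchanging their first coordinates. The measure
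$$\mathbb F(z(t))-\mathbb F(z(t'))+\mathbb F(z(u))-\mathbb F(z(u'))$$
lies in $L_\phi$, so it is zero. Restricting it to $\{\phi=t_i\}$ shows that $z_i(t)=z_i(t')$ for all $i\ge2$.

It follows that $\delta_{z_1(t)}-\delta_{z_1(t')}\in L$. This measure has zero marginals, so the two points coincide. But $\phi$ takes the different values $t_1$ and $u_1$ at them, a contradiction.

**Step 3.** We may assume $r=D-1$. Let $L$ consist of all finitely supported measures with zero marginals. Let $y^0,y^1$ range over two disjoint closed subcubes of $\mathcal X_1$, and $z^0,z^1$ over two disjoint closed subcubes of $\times_{m\ge2}\mathcal X_m$. The four points $(y^i,z^l)$, with signs $(-1)^{i+l}$, form a family for $L$ of density $2D/4=D/2$.

Applying Step 1 successively to $T_1,\dots,T_{D-2}$ leaves a family of density at least $1$. Step 2, applied to $T_{D-1}$, then gives a nonzero element of $L$ annihilated by every feature. Remark 2(iii) completes the proof. ∎

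### 5.3 Proof of Theorem 6

**Part (i).** By Theorem 3, it suffices to show that $2\sum_m d_m\theta_m(\mathbb F)\le\tau$ on each class.

- *Characteristic:* use $\theta_m\le1$.
- *$\otimes$-characteristic:* some factor $\mathbb G_l$ has total mass zero. Then $\mathbb F_m=0$ for all $m\ne l$, and (7) applies to these $m$.
- *$\mathcal I$-characteristic:* (7) applies to every $m$.
- *$\mathcal C$-characteristic:* (7) applies to $m=1,2$. The $(1,3)$- and $(2,3)$-marginals vanish, so $\mathbb F(B)=\int(\chi_{B_1}-\frac12)(\chi_{B_2}-\frac12)\chi_{B_3}\,d\mathbb F$. Hence $\theta_3\le\frac14$.
- *$\otimes_0$-characteristic:* here $|\mathbb G_l(B_l)|\le\frac12\|\mathbb G_l\|$ for every $l$. Hence $\theta_m\le2^{1-M}$.

**Part (ii).** Choose disjoint nonempty sets $A_1,\dots,A_\ell\subseteq[M]$ as follows.

| Property | $A_1,\dots,A_\ell$ |
|---|---|
| characteristic | $[M]$ |
| $\otimes$-characteristic | $\{m\}$ with $d_m$ maximal |
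| $\mathcal I$-characteristic | $\{1\},\ \{2,\dots,M\}$ |
| $\mathcal C$-characteristic | $\{1\},\ \{2\}$ |
| $\otimes_0$-characteristic | $\{1\},\dots,\{M\}$ |

A parameter vector $v$ lists two points $x_m^0,x_m^1\in\mathcal X_m$ for each $m\in\bigcup_iA_i$, and one point $x_m$ for each other $m$. In every case, the number of real parameters is $2^{\ell-1}\tau$.

For $\omega\in\{0,1\}^\ell$, let $z_\omega(v)\in\mathcal X$ have $m$th component $x_m^{\omega_i}$ if $m\in A_i$, and $x_m$ otherwise. If these $2^\ell$ points are distinct, then
$$\mathbb F_v=\sum_\omega(-1)^{\omega_1+\dots+\omega_\ell}\,\delta_{z_\omega(v)}$$
is nonzero and has a positive multiple in the relevant class. For $\mathcal I$ this is Remark 2(iii). For $\mathcal C$, take $\mathbb P$ uniform on the two positive atoms. Moreover, $T_*\mathbb F_v=0$ whenever
$$T_j(z_{0e}(v))-T_j(z_{1e}(v))=0\qquad\text{for all }e\in\{0,1\}^{\ell-1},\ j\in[r].\tag{8}$$

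Say that $e$ *sees* a real parameter if it is a coordinate of $z_{0e}$ or $z_{1e}$. Let each parameter divide a unit weight equally among the $e$ that see it. By symmetry, each $e$ receives weight $\tau\ge r$. So any $q$ indices $e$ together see at least $qr$ parameters. By Hall's marriage theorem, we can assign distinct parameters $\iota(e,j)$ to the equations in (8), with $\iota(e,j)$ seen by $e$.

Now take any $T$. After an arbitrarily small change, it is constant on some open cube. Choose $v^*$ so that the $z_\omega(v^*)$ are distinct points of this cube.

For each $(e,j)$, select one of $z_{0e}(v^*)$ and $z_{1e}(v^*)$ that has $\iota(e,j)$ as a coordinate. Add to $T_j$ a small continuous function supported near that point. Choose it to equal $\pm\lambda$ times the displacement of that coordinate on a smaller neighborhood, where $\lambda>0$. With suitable signs, the left side of (8) becomes $\lambda\,(v-v^*)_{\iota(e,j)}$ for $v$ near $v^*$.

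Freeze the unassigned parameters. By Brouwer's fixed point theorem, (8) keeps a solution near $v^*$ under every sufficiently small uniform perturbation of the modified $T$. So the set of $T$ with $T_*\mathbb F=0$ for some nonzero $\mathbb F$ in the class has dense interior. Such an $\mathbb F$ has zero embedding under every kernel $k'(T(x),T(x'))$. ∎

### 5.4 Proof of Theorem 7

Ostrand (1965) provides continuous $\psi_{j,m}$, $j\in[2D+1]$, such that every continuous function on $\mathcal X$ equals $\sum_jh_j(\sum_m\psi_{j,m}(x_m))$ for some continuous $h_j$. Suppose $\mu_{k_\psi}(\mathbb F)=0$. The kernel $\kappa^{\otimes M}$ is $c_0$-universal (Szabó and Sriperumbudur, 2018, Theorem 5). So for each $j$, the image of $\mathbb F$ under $x\mapsto(\psi_{j,m}(x_m))_m$ is zero. Hence $\mathbb F$ annihilates every continuous function, and $\mathbb F=0$.

Now let $\mathcal X_m=K_5^{d_m}$ and $r\le2D$. Partition $[r]$ into sets $J_m$ with $|J_m|\le2d_m$. By Lemma 11, there are $a_m\ne b_m$ in $\mathcal X_m$ with $\psi_{j,m}(a_m)=\psi_{j,m}(b_m)$ for all $j\in J_m$.

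The nonzero measure $\mathbb F=\otimes_m(\delta_{a_m}-\delta_{b_m})$ then has zero image under $x\mapsto(\psi_{j,m}(x_m))_m$ for every $j$. So its embedding vanishes for both $k_\psi$ and $k_T$. It lies in the first three classes of Definition 1, and it has a positive multiple in $\mathcal I$. For $M=3$, taking $\mathbb P$ uniform on its positive atoms gives $\mathbb P-\mathbb P^c=\mathbb F/8$. ∎

### 5.5 Proof of Corollary 8

Let $T$ satisfy Theorem 3 with $r=D+1$. Consider the bounded operator
$$(g,h)\mapsto\sum_mg_m\circ\pi_m+\sum_jh_j\circ T_j$$
from $\prod_mC(\mathcal X_m)\times\prod_jC(T_j(\mathcal X))$ to $C(\mathcal X)$. By the closed range theorem, it is onto if its adjoint $\mathbb F\mapsto\big((\mathbb F_m)_m,((T_j)_*\mathbb F)_j\big)$ is bounded below.

Fix $a\in\mathcal X$, and let $i_m(x_m)$ be $a$ with its $m$th component replaced by $x_m$. The measure
$$\mathbb G=\sum_m(i_m)_*\mathbb F_m-(M-1)\,\mathbb F(\mathcal X)\,\delta_a$$
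has the same marginals as $\mathbb F$, and $\|\mathbb G\|\le2\sum_m\|\mathbb F_m\|$. Theorem 3 and (7), applied to $\mathbb F-\mathbb G$, give
$$\|\mathbb F\|\le\|\mathbb G\|+\sum_j\|(T_j)_*(\mathbb F-\mathbb G)\|\le\sum_j\|(T_j)_*\mathbb F\|+2(D+2)\sum_m\|\mathbb F_m\|.\qquad∎$$

## Appendix A. Proof of Lemma 12

The argument is of Bourgin–Yang type (Yang, 1954). Choose an open $U\subseteq K$ and a nonzero $a\in H^n_c(U)$. Let $G=\mathbb Z_2$ act on $U^2$ by exchange, and let $\Delta$ be the diagonal. Put $Q=(U^2\setminus\Delta)/G$.

Write $H^*_G$ for compactly supported Borel cohomology, so that $H^i_G(V)=H^i_c(S^p\times_GV)$ for $p>i$. It is a module over $\mathbb Z_2[w]$, where $\deg w=1$. There is an exact sequence of modules
$$H^*_G(U^2)\longrightarrow H^*_G(\Delta)=H^*_c(U)[w]\overset{\partial}{\longrightarrow}H^{*+1}_c(Q).$$

We use Steenrod's computation of the equivariant cohomology of a square (Steenrod and Epstein, 1962, Chapters VII and VIII). It shows that the image of the first map is spanned by the classes
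$$w^i\sum_{l=0}^qw^{q-l}\operatorname{Sq}^lb,\qquad i\ge0,\quad b\in H^q_c(U),\tag{9}$$
where $\operatorname{Sq}^0b=b$. This holds for the reduced cohomology of pointed finite polyhedra. It passes to $U$ by continuity of Čech cohomology, because the one-point compactification of $U$ is an inverse limit of such polyhedra.

The class (9) has degree $i+2q$ and is additive in $b$. So a nonzero element of the image in degree $2n-1$ is a sum of such classes, with one $b_q$ for each $q\le n-1$. If $q$ is least with $b_q\ne0$, the coefficient of $w^{2n-1-q}$ in this sum is $b_q$. Since $2n-1-q\ge n$, the sum cannot equal $w^{n-1}a$. Therefore
$$\beta:=\partial(w^{n-1-N}a)\in H_c^{2n-N}(Q)\qquad\text{satisfies}\qquad w^N\beta=\partial(w^{n-1}a)\ne0.$$

Let $Z\subseteq Q$ be the closed set of pairs with $\Phi(z)=\Phi(z')$. Over $Q\setminus Z$, normalizing $\Phi(z)-\Phi(z')$ gives an equivariant map to $S^{N-1}$. So $w^N=0$ on $Q\setminus Z$. If $\beta$ restricted to zero on $Z$, it would come from $H_c^{2n-N}(Q\setminus Z)$, and then $w^N\beta=0$. Hence $H_c^{2n-N}(Z)\ne0$.

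The one-point compactification of $Z$ thus has $\dim_2\ge2n-N$. It is the union of a point and countably many compact sets, each of which lifts homeomorphically into $\{(z,z')\in K^2:\Phi(z)=\Phi(z')\}$. The lemma follows from (D2). ∎
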